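# Delay Hierarchies for Learning with Refutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine that learns with justified refutation identifies a class of languages and rejects any input containing a sample that fits no language of the class. The rejection may come late. Jain asked which hierarchies arise when this delay is quantified, and he asked for characterizations of his criteria. We determine the hierarchy for two measures of delay, for both texts and informants. In each case the delay is bounded by an arbitrary nondecreasing function of some recursive measure of sample size.

When excess data points are counted, the levels are ordered exactly as the ideals of the r.e. weak truth-table degrees. The limit-recursive bounds give exactly the $\Sigma^0_3$ ideals. In Jain's extended model, where a machine may identify an input instead of rejecting it, we count excess mind changes by ordinals and give an exact criterion for containment between levels. The constant bounds up to $\omega_1^{CK}$ form a strict hierarchy that exhausts the model. We also characterize the extended criterion for texts. For indexed families, membership in either extended criterion is $\Pi^1_1$-complete, so no arithmetical characterization exists.

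## 1 Introduction

In Gold's model of identification [Gol67], a machine reads an infinite presentation of a language and must converge to a grammar for it. The presentation is either a text, which lists the members of the language, or an informant, which classifies every number. Nothing is demanded when the language lies outside the class $\mathcal L$ being learned.

Mukouchi and Arikawa [MA93] asked the machine to *refute* such inputs. Lange and Watson [LW94] asked for refutation only when it is *justified*, that is, when some finite sample of the input fits no member of $\mathcal L$. For indexed families of recursive languages, they showed that justified refutation can always be made immediate.

Jain [Jai98] showed that this fails for general classes of r.e. languages. He also introduced an *extended* model, in which the machine may identify an input instead of refuting it. Later work includes [MS03], on refutation in the limit, and [JKWZ03], on refutable learning of recursive functions.

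Thus a machine may have to keep working after the data have already falsified its hypothesis space. How long must it keep working? At the end of [Jai98], following a referee's suggestion, Jain asked for the hierarchies obtained by quantifying this delay. He noted that constant bounds on the number of excess data points all give the same class. He also asked for characterizations of his criteria.

We answer the question on delay for two measures. In both, the bound is a nondecreasing function $d$ of the size of the falsifying sample, and any recursive notion of size may be used. The results hold for texts and for informants.

The first measure is the number of excess data points. Every recursive bound collapses to immediate refutation, but arbitrary bounds do not. Their levels, ordered by inclusion, are isomorphic to the ideals of the r.e. weak truth-table degrees (Theorem 10). Every class learnable with justified refutation has a least level, and these least levels form a copy of the degree structure itself. The hierarchy is therefore not linear, and it has continuum many levels.

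In the extended model a machine may never refute, so excess data points do not measure its cost. There we count, by ordinals, the mind changes made after the falsifying sample. Theorem 15 says exactly when one bound is at least as strong as another. The constant bounds form a strict hierarchy, running from immediate refutation at $0$ to the whole extended model at $\omega_1^{CK}$.

The collapse found by Lange and Watson fails here at every recursive ordinal. Each nonzero recursive ordinal is the least constant bound for some indexed family of pairwise disjoint finite sets (Theorem 17). If refutation is not required, such a family is learnable from a single positive example.

Finally, we characterize extended justified refutation from texts by a learning condition and a chain condition (Theorem 19). No arithmetical condition, such as Angluin's tell-tale condition [Ang80], can replace this characterization, even for indexed families.

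Several ingredients come from earlier work. The link between weak truth-table reducibility and settling times (Lemma 6) is folklore; see [CS07] for a study of settling times. Lemma 9 is a counterpart, for growth rates, of the exact pair theorem for $\Sigma^0_3$ ideals [ANS92]. Ordinal mind change bounds are due to Freivalds and Smith [FS93], and their link with convergence on all inputs is developed in [AJS99, SSV04]. Lemma 14 builds on the diagonalization in [Jai98, Theorem 32].

## 2 Preliminaries

For recursion theory we follow [Rog67, Soa87]. $N$ is the set of natural numbers, $\varphi_e$ is the $e$-th partial recursive function, $W_e$ is its domain, and $\mathbf K$ is the halting set. Finite objects are identified with their codes, and $\subset$ denotes proper inclusion. Each r.e. set $A$ comes with a recursive enumeration $A^0\subseteq A^1\subseteq\cdots$ by finite sets. A function is *limit-recursive* iff it is recursive in $\mathbf K$.

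We write $A\le_{wtt}B$ if $A$ can be computed from $B$ with a recursive bound on the oracle queries. The r.e. wtt-degrees form an upper semilattice whose greatest element is $\deg(\mathbf K)$. An *ideal* is a nonempty set of these degrees that is closed downwards and under joins. An ideal $I$ is $\Sigma^0_3$ if $\{e\mid \deg(W_e)\in I\}$ is $\Sigma^0_3$.

Given a relation "child of", the *rank* of $v$ is
$$\mathrm{rk}(v)=\sup\{\mathrm{rk}(v')+1\mid v'\text{ is a child of }v\}.$$
The rank is $\infty$, which exceeds every ordinal, if an infinite sequence of successive children starts at $v$. Let $S_e$ be the tree of finite sequences all of whose nonempty prefixes belong to $W_e$. Let $\|e\|$ be the rank of its root. The least nonrecursive ordinal is $\omega_1^{CK}$. We use the following classical facts.

**Proposition 1** (Kleene, Spector; see [Rog67, Sac90])

*(a) The values $\|e\|<\infty$ are exactly the ordinals below $\omega_1^{CK}$.*

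*(b) The set $\{e\mid \|e\|<\infty\}$ is $\Pi^1_1$-complete.*

*(c) On every $\Sigma^1_1$ subset of this set, $\|e\|$ is bounded below $\omega_1^{CK}$.*

A *text* for $L\subseteq N$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the members of $L$ occur. An *informant* for $L$ is an infinite sequence in which, apart from $\#$, exactly the pairs $(x,\chi_L(x))$ occur. Inputs may present arbitrary subsets of $N$.

Fix one of these two kinds of presentation. Every result except Theorem 19 holds for either choice, so we omit the prefixes **Txt** and **Inf**.

A *sample* is a finite prefix of a presentation. We write $|\sigma|$ for its length and $\sigma\preceq\tau$ for the prefix relation. Its positive and negative data are $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$. For texts, $\mathrm{neg}(\sigma)=\emptyset$.

Let $\mathcal L$ be a class of r.e. languages. A sample $\sigma$ is *representative* of $\mathcal L$ if some $L\in\mathcal L$ contains $\mathrm{pos}(\sigma)$ and is disjoint from $\mathrm{neg}(\sigma)$. The set of unrepresentative samples is $U_{\mathcal L}$. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ for which "$x\in L_j$" is decidable. For such a family $U_{\mathcal L}$ is co-r.e.

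A *machine* is a total recursive map $\mathbf M$ from samples to $N\cup\{?,\perp\}$. Once it outputs $\perp$, it does so on all extensions. It *refutes* a presentation if it outputs $\perp$ on some prefix. It *identifies* a presentation of $L$ if its outputs converge to an $e$ with $W_e=L$. It identifies $\mathcal L$ if it identifies every presentation of every member of $\mathcal L$. The collection of identifiable classes is **Ex**.

**Definition 2** [LW94, Jai98] A class $\mathcal L$ belongs to the criterion named below if some machine $\mathbf M$ identifies $\mathcal L$ and satisfies the stated condition.

(a) **JIRef**: $\mathbf M(\sigma)=\perp$ for every $\sigma\in U_{\mathcal L}$.

(b) **JRef**: $\mathbf M$ refutes every presentation with a prefix in $U_{\mathcal L}$.

(c) **EJRef**: $\mathbf M$ identifies or refutes every presentation with a prefix in $U_{\mathcal L}$.

A representative sample extends to a presentation of a member of $\mathcal L$. Hence a machine that identifies $\mathcal L$ never outputs $\perp$ on such a sample. Also, appending copies of $\#$ does not affect whether a sample is representative. These observations give an elementary description of the first two criteria.

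**Proposition 3** *(a) $\mathcal L\in\mathbf{JIRef}$ iff $\mathcal L\in\mathbf{Ex}$ and $U_{\mathcal L}$ is recursive.*

*(b) $\mathcal L\in\mathbf{JRef}$ iff $\mathcal L\in\mathbf{Ex}$ and $U_{\mathcal L}$ is r.e.*

PROOF. (a) A **JIRef** machine outputs $\perp$ exactly on $U_{\mathcal L}$. Conversely, a decision procedure for $U_{\mathcal L}$ can be combined with any learner.

(b) Let $\mathbf M$ witness $\mathcal L\in\mathbf{JRef}$. For texts, $\sigma\in U_{\mathcal L}$ iff $\mathbf M(\sigma\#^k)=\perp$ for some $k$.

For informants, $\sigma\in U_{\mathcal L}$ iff there is a $k$ such that $\mathbf M$ outputs $\perp$ on all samples of the form $\sigma(0,b_0)\cdots(k,b_k)$. Indeed, if $\sigma\in U_{\mathcal L}$, König's lemma supplies $k$. Otherwise, the labels of a member of $\mathcal L$ that fits $\sigma$ never lead to $\perp$. So $U_{\mathcal L}$ is r.e. in both cases.

Conversely, on input $\tau$, output $\perp$ if some prefix of $\tau$ lies in $U_{\mathcal L}^{|\tau|}$. Otherwise follow a learner for $\mathcal L$. ∎

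For indexed families, this recovers the theorem of Lange and Watson that **JRef** and **JIRef** coincide.

## 3 Learning with Bounded Delay

We first count the data points read between a falsifying sample and its refutation.

**Definition 4** A *delay bound* is a nondecreasing function $d:N\to N$, not necessarily recursive. A class $\mathcal L$ is in $\mathbf{Wait}(d)$ iff there are a machine $\mathbf M$ and a recursive function $s$ from samples to $N$ such that

(a) $\mathbf M$ identifies $\mathcal L$, and

(b) $\mathbf M(\tau)=\perp$ whenever $\sigma\in U_{\mathcal L}$, $\sigma\preceq\tau$ and $|\tau|\ge|\sigma|+d(s(\sigma))$.

Clearly $\mathbf{JIRef}=\mathbf{Wait}(0)\subseteq\mathbf{Wait}(d)\subseteq\mathbf{JRef}$.

The function $s$ measures the size of a sample. Allowing any recursive $s$ makes the definition independent of coding. Length alone would leave some classes without any bound. For example, $\{\{i\}\mid i\notin\mathbf K\}$ is in **JRef**, but a common bound for all samples of length one would decide $\mathbf K$. Our separating classes will nevertheless meet their bounds with $s(\sigma)=|\sigma|$.

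Nothing changes if (b) is demanded only along presentations that $\mathbf M$ fails to identify, since every sample extends to a presentation of a set that is not r.e. (compare [Jai98, Proposition 19]). The extended model therefore needs a different measure, which is introduced in Section 5.

We compare growth rates as follows.

**Definition 5** (a) For nondecreasing $f,g:N\to N$, write $f\sqsubseteq g$ if there are recursive functions $H$ and $u$ with $f(n)\le H(n,g(u(n)))$ for all $n$.

(b) The *settling time* $m_A(n)$ of an r.e. set $A$ is the least $t\ge n$ such that $A^t$ and $A$ agree on $\{0,\ldots,n\}$.

Given $H$ and $u$ as in (a), let $h(y)$ be the maximum of $y$ and all values $u(x)$ and $H(x,k)$ with $x,k\le y$. This shows that $f\sqsubseteq g$ holds iff
$$f(n)\le h\bigl(n+g(h(n))\bigr)\quad\text{for all }n \tag{1}$$
for some nondecreasing recursive $h$ with $h(y)\ge y$.

Substituting one instance of (1) into another shows that $\sqsubseteq$ is transitive. Finitely many exceptions to (1) can be absorbed into $h$. If $f\sqsubseteq g$ and $f'\sqsubseteq g$, then $\max(f,f')\sqsubseteq g$.

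## 4 Results

### 4.1 Containment Results

The following folklore lemma translates growth rates into degrees.

**Lemma 6** *For r.e. sets $A$ and $B$, $A\le_{wtt}B$ iff $m_A\sqsubseteq m_B$.*

PROOF. Suppose $m_A(n)\le H(n,m_B(u(n)))$. From $B\cap\{0,\ldots,u(n)\}$ we compute $m_B(u(n))$. This gives a stage by which $A$ has settled at $n$, so $A\le_{wtt}B$.

Conversely, fix a reduction of $A$ to $B$ whose queries on inputs up to $n$ are bounded by $u(n)$. Let $H(n,t)$ be the least $t'\ge\max(n,t)$ with the following property. On every $x\le n$, the reduction with oracle $B^{t'}$ halts within $t'$ steps, makes no query above $u(n)$, and agrees with $A^{t'}$.

All large $t'$ have this property, so $H$ is recursive. If $t=m_B(u(n))$, all the oracle answers are correct, and hence $A^{t'}$ is correct up to $n$. Thus $m_A(n)\le H(n,m_B(u(n)))$. ∎

For a delay bound $d$, put
$$I(d)=\{\deg(A)\mid A\text{ is r.e. and }m_A\sqsubseteq d\}.$$
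By Lemma 6, the condition $m_A\sqsubseteq d$ depends only on $\deg(A)$, and $I(d)$ is closed downwards. It contains $\deg(\emptyset)$. It is closed under joins, since the natural enumeration of $A\oplus B$ satisfies $m_{A\oplus B}\le\max(m_A,m_B)$. So $I(d)$ is an ideal.

The next theorem shows that the delay needed by a class is determined by a single degree.

**Theorem 7** *$\mathcal L\in\mathbf{Wait}(d)$ iff $\mathcal L\in\mathbf{JRef}$ and $\deg(U_{\mathcal L})\in I(d)$.*

PROOF. Write $U=U_{\mathcal L}$. Either side implies that $U$ is r.e.

Suppose $\mathbf M$ and $s$ witness $\mathcal L\in\mathbf{Wait}(d)$. Let $u(n)$ be the maximum of $s$ over samples with code at most $n$. Let $H(n,k)$ be the least $t\ge n$ such that $U^t$ contains every sample $\sigma$ with code at most $n$ and $\mathbf M(\sigma\#^k)=\perp$. All these samples belong to $U$, so $H$ is recursive. For $k=d(u(n))$ they are exactly the members of $U$ up to $n$. Hence $m_U(n)\le H(n,d(u(n)))$.

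Conversely, let $h$ witness $m_U\sqsubseteq d$ as in (1). On input $\tau$, output $\perp$ if some prefix of $\tau$, with code $n$ say, belongs to $U^{h(n+|\tau|)}$. Otherwise follow a learner for $\mathcal L$. This machine identifies $\mathcal L$.

For $\sigma$ with code $n$, put $s(\sigma)=h(n)$. Suppose $\sigma\in U$, $\sigma\preceq\tau$ and $|\tau|\ge d(s(\sigma))$. Then $h(n+|\tau|)\ge m_U(n)$, so the output on $\tau$ is $\perp$. ∎

### 4.2 Separation Results

We first show that every degree in $I(d)$ is attained by a class.

**Lemma 8** *Let $A$ be r.e. with $\deg(A)\in I(d)$. There is a class $\mathcal L$ of finite languages such that $U_{\mathcal L}\equiv_{wtt}A$, and $\mathcal L\in\mathbf{Wait}(d)$ with size function $s(\sigma)=|\sigma|$.*

PROOF. Let $h$ witness $m_A\sqsubseteq d$ as in (1), and put $B_i=\{\langle i,j\rangle\mid j\le h(i)\}$. Let $\mathcal L$ contain all proper subsets of every $B_i$, together with $B_i$ itself for $i\notin A$.

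A sample $\sigma$ is unrepresentative iff $\mathrm{pos}(\sigma)$ is contained in no $B_i$, or equals $B_i$ for some $i\in A$. Hence $U_{\mathcal L}\equiv_{wtt}A$.

On input $\tau$, output $\perp$ if $\mathrm{pos}(\tau)$ is contained in no $B_i$, or if $\mathrm{pos}(\tau)=B_i$ and $i\in A^{h(i+|\tau|)}$. Otherwise output a canonical grammar for $\mathrm{pos}(\tau)$. This machine identifies $\mathcal L$.

Unrepresentative samples of the first kind are refuted at once. If $\mathrm{pos}(\sigma)=B_i$ with $i\in A$, then $|\sigma|\ge h(i)$. So every extension $\tau$ of length at least $d(|\sigma|)$ satisfies $h(i+|\tau|)\ge m_A(i)$ and is refuted. ∎

Next we show that every ideal occurs. The bound must grow fast enough for all degrees in the ideal. It must also fall behind, at least once, each attempt to settle a set outside the ideal.

**Lemma 9** *Every ideal $I$ equals $I(d)$ for some delay bound $d$. The bound can be chosen limit-recursive iff $I$ is $\Sigma^0_3$.*

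PROOF. Let $A_0,A_1,\ldots$ be r.e. sets whose degrees are exactly the members of $I$. Put
$$g_i(n)=\max_{j\le i}m_{A_j}(n).$$
This is nondecreasing in both arguments, and $g_i(n)\ge n$.

For $i=\langle e,j\rangle$, call $y$ *critical for $i$* if $y\ge i$ and there is an $x\le y$ such that
$$\varphi_j(x){\downarrow}=y\qquad\text{and}\qquad\varphi_j(x+g_i(y)){\downarrow}<m_{W_e}(x).$$
Let $y_i$ be the least number critical for $i$, if there is one. Define
$$d(n)=\min\bigl(\{g_n(n)\}\cup\{g_i(y_i)\mid y_i\text{ exists and }y_i\ge n\}\bigr).$$
As $n$ grows, $g_n(n)$ does not decrease and the second set can only shrink. So $d$ is a delay bound.

*$I\subseteq I(d)$.* Fix $k$. Let $n\ge k$ exceed every existing $y_i$ with $i<k$. Then every term in the minimum is at least $g_k(n)$. Hence $m_{A_k}(n)\le d(n)$ for almost all $n$, and $m_{A_k}\sqsubseteq d$.

*$I(d)\subseteq I$.* Let $h=\varphi_j$ witness $m_{W_e}\sqsubseteq d$ as in (1), and put $i=\langle e,j\rangle$. Suppose $y_i$ exists, with witness $x$. Then $h(x)=y_i$ and $d(y_i)\le g_i(y_i)$. This gives
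$$m_{W_e}(x)\le h(x+d(y_i))\le h(x+g_i(y_i))<m_{W_e}(x),$$
a contradiction. So no number is critical for $i$.

Applying this to $y=h(x)$, we get $m_{W_e}(x)\le h(x+g_i(h(x)))$ for all $x\ge i$. Thus $m_{W_e}\sqsubseteq g_i$. By Lemma 6, $g_i\sqsubseteq m_C$ for $C=A_0\oplus\cdots\oplus A_i$. Therefore $W_e\le_{wtt}C$, and $\deg(W_e)\in I$.

*Effectiveness.* Suppose $I$ is $\Sigma^0_3$. There is a recursive $f$ such that $\deg(W_e)\in I$ iff $W_{f(e,k)}$ is infinite for some $k$. Put
$$A_{\langle e,k\rangle}=\bigcup\{W_e^t\mid W_{f(e,k)}\text{ has at least }t\text{ elements}\}.$$
This set equals $W_e$ if $W_{f(e,k)}$ is infinite, and it is finite otherwise. So the sequence $A_0,A_1,\ldots$ can be chosen uniformly r.e.

Then $g_i(n)$ and the relation "$y$ is critical for $i$" are recursive in $\mathbf K$. Since $i\le y_i\le g_i(y_i)$, only terms with $i\le y_i\le g_n(n)$ can affect $d(n)$. Hence $d$ is recursive in $\mathbf K$.

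Conversely, let $d$ be recursive in $\mathbf K$. The statement that $\varphi_j$ is total and witnesses $m_{W_e}\sqsubseteq d$ as in (1) is $\Pi^0_1$ relative to $\mathbf K$, and hence $\Pi^0_2$. Quantifying over $j$ shows that $I(d)$ is $\Sigma^0_3$. ∎

These lemmas determine the hierarchy.

**Theorem 10** *The map $\mathbf{Wait}(d)\mapsto I(d)$ is an isomorphism from the delay levels onto the ideals of the r.e. wtt-degrees, both ordered by inclusion. The levels given by limit-recursive bounds correspond exactly to the $\Sigma^0_3$ ideals.*

PROOF. If $I(d)\subseteq I(d')$, then $\mathbf{Wait}(d)\subseteq\mathbf{Wait}(d')$ by Theorem 7. If some degree lies in $I(d)-I(d')$, then Lemma 8 and Theorem 7 give a class in $\mathbf{Wait}(d)-\mathbf{Wait}(d')$. So the map is well defined and is an order embedding. Lemma 9 gives the remaining assertions. ∎

Facts about degrees now become facts about refutation.

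**Corollary 11** *(a) If $d$ is majorized by a recursive function, then $\mathbf{Wait}(d)=\mathbf{JIRef}$.*

*(b) $\mathbf{Wait}(d)=\mathbf{JRef}$ iff $m_{\mathbf K}\sqsubseteq d$.*

*(c) Every class in **JRef** belongs to a least level. These least levels are order-isomorphic to the r.e. wtt-degrees. In particular, their order is dense and has an undecidable first-order theory.*

*(d) The subsets of $N$, ordered by inclusion, embed into the hierarchy.*

PROOF. In (a), $I(d)$ contains only the recursive degree, so Theorem 7 and Proposition 3 apply. Part (b) holds because $\deg(\mathbf K)$ is the greatest degree.

In (c), the least level of $\mathcal L$ corresponds to the principal ideal generated by $\deg(U_{\mathcal L})$. Every degree occurs, by Lemma 8 with $d=m_A$. The r.e. wtt-degrees are dense [LS75] and have an undecidable theory [ANS92].

For (d), take an infinite sequence of r.e. sets, none of which is Turing reducible to a finite join of the others (see [Soa87]). Map a set of indices to the ideal generated by the corresponding degrees. ∎

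## 5 A Variation for Extended Justified Refutation

An **EJRef** machine may go on learning after $\mathcal L$ has been falsified. We measure its delay by the mind changes it can still make.

### 5.1 The Ordinal Hierarchy

**Definition 12** (a) A sample $\sigma$ is *overdue* for $\mathbf M$ if $\sigma\in U_{\mathcal L}$ and $\mathbf M(\sigma)\ne\perp$.

(b) Call $\tau$ a child of $\sigma$ if $\sigma\preceq\tau$ and $\mathbf M(\tau)\notin\{\perp,\mathbf M(\sigma)\}$. Let $\rho_{\mathbf M}(\sigma)$ be the rank of $\sigma$ under this relation.

(c) An *ordinal bound* is a nondecreasing function $d$ from $N$ to the ordinals. A class $\mathcal L$ is in $\mathbf{Chg}(d)$ iff there are an **EJRef** machine $\mathbf M$ for $\mathcal L$ and a recursive $s$ such that $\rho_{\mathbf M}(\sigma)<d(s(\sigma))$ for every overdue $\sigma$.

We write $\mathbf{Chg}(\alpha)$ for the level with constant bound $\alpha$. Thus $\mathbf{Chg}(0)=\mathbf{JIRef}$, and $\mathbf{Chg}(k+1)$ allows $k$ mind changes after falsification. Note that $\rho_{\mathbf M}(\tau)\le\rho_{\mathbf M}(\sigma)$ whenever $\sigma\preceq\tau$ and $\mathbf M(\tau)\neq\perp$.

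The following lemma shows that this measure applies to the whole extended model.

**Lemma 13** *(a) For every machine $\mathbf M$ there is a recursive $e_{\mathbf M}$ with $\|e_{\mathbf M}(\sigma)\|=\rho_{\mathbf M}(\sigma)$.*

*(b) Every class in **EJRef** has an **EJRef** machine $\mathbf M$ with $\rho_{\mathbf M}(\sigma)<\omega_1^{CK}$ for all overdue $\sigma$.*

PROOF. (a) Use the tree of finite sequences of successive children starting at $\sigma$. It is recursive uniformly in $\sigma$.

(b) By (a) and Proposition 1(a), it suffices to exclude an infinite sequence of successive children starting at an overdue sample. For texts, the union of such a sequence is a text with an unrepresentative prefix. The machine neither converges on it nor refutes it, which is impossible.

For informants, first modify the machine. Feed it only the longest sequence $(0,b_0)\cdots(k,b_k)$ determined by the current data. On an informant for $L$, the new machine has the limiting behaviour that the old one has on the increasing informant for $L$. If one of these informants has an unrepresentative prefix, so does the other. Hence the new machine is again an **EJRef** machine for the class.

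Along an infinite sequence of successive children, $k$ must now tend to infinity. So the union is an informant, and the same contradiction follows. ∎

The main construction forces a machine to learn a whole tree of languages that lie outside the class. As in [Jai98, Theorem 32], a machine that refutes one of these languages causes it to be put into the class.

**Lemma 14** *Let $f$ be recursive and let $Z\subseteq N$. There is a class $\mathcal L$ of finite languages with the following properties.*

*(a) Suppose $\|f(p)\|<\infty$ for all $p\in Z$. Then $\mathcal L$ has an **EJRef** machine $\mathbf G$, and there is a recursive $\pi$ such that every overdue $\sigma$ satisfies $\pi(\sigma)\in Z$ and $\rho_{\mathbf G}(\sigma)\le\|f(\pi(\sigma))\|$.*

*(b) For every **EJRef** machine $\mathbf M$ for $\mathcal L$ there is a recursive sequence of samples $\sigma_p$ such that, for all $p\in Z$, $\sigma_p$ is overdue and $\rho_{\mathbf M}(\sigma_p)\ge\|f(p)\|$.*

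*(c) If $Z=N$, then $\mathcal L$ is an indexed family of pairwise disjoint nonempty finite sets. A program for it can be computed from a program for $f$.*

PROOF. Let $T_e$ be the tree of sequences $(\langle x_1,t_1\rangle,\ldots,\langle x_k,t_k\rangle)$ such that $(x_1,\ldots,x_j)\in W_e^{t_j}$ for $1\le j\le k$. These trees are uniformly recursive.

Deleting the numbers $t_j$ maps the children of a node onto the children of its image in $S_e$. So this map preserves ranks, and the root of $T_e$ has rank $\|e\|$. Increasing the last number $t_k$ shows that every child has infinitely many siblings of the same rank.

Let $\mathbf M_0,\mathbf M_1,\ldots$ enumerate all partial recursive maps from samples to $N\cup\{?,\perp\}$. A *chain of column* $c=\langle i,p\rangle$ is a set $\{\langle c,v\rangle\mid v\in V\}$, where $V$ is a nonempty finite set of pairwise comparable nodes of $T_{f(p)}$. It is decidable whether a finite set is a chain. Define $\mathcal L$ column by column.

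* If $p\notin Z$, put all chains of column $\langle i,p\rangle$ into $\mathcal L$.
* If $p\in Z$, search for a sample $\tau$ such that $\mathbf M_i(\tau){\downarrow}=\perp$ and $\mathrm{pos}(\tau)$ is a chain of column $\langle i,p\rangle$. For the first such $\tau$ found, put $\mathrm{pos}(\tau)$ into $\mathcal L$. If none is found, the column contributes nothing.

If $\mathbf M_i$ is constantly $\perp$, every column $\langle i,p\rangle$ contributes. So infinitely many columns contribute, and every sample without positive data is representative. When $Z=N$, running all searches in parallel lists the members of $\mathcal L$ as explicit finite sets. This proves (c).

(a) Let $\mathbf G(\tau)$ be a canonical grammar for $\mathrm{pos}(\tau)$ if this set is empty or a chain. Otherwise let $\mathbf G(\tau)=\perp$. Then $\mathbf G$ identifies $\mathcal L$.

If $\mathrm{pos}(\sigma)$ is a chain of column $\langle i,p\rangle$, put $\pi(\sigma)=p$. Put $\pi(\sigma)=0$ otherwise. An overdue sample is of the first kind, with $p\in Z$.

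For a chain $D$ in such a column, let $v$ be its longest node. Let $a$ be the number of proper prefixes of $v$ that are missing from $D$, and put
$$r(D)=\mathrm{rk}(v)+a.$$
Then $r(D)\le\mathrm{rk}(v)+|v|\le\|f(p)\|$.

Every enlargement of the chain decreases $r$. This is clear when a missing prefix is added. If we add a node $v'$ that extends $v$ by $k\ge1$ steps, then $\mathrm{rk}(v)\ge\mathrm{rk}(v')+k$. The new value is therefore
$$\mathrm{rk}(v')+(k-1+a)<\mathrm{rk}(v)+a.$$

Before refuting, $\mathbf G$ changes its output only when the chain grows. Hence $\rho_{\mathbf G}(\sigma)\le r(\mathrm{pos}(\sigma))\le\|f(p)\|$ for overdue $\sigma$. On an unrefuted presentation extending $\sigma$, the chain grows only finitely often, so $\mathbf G$ identifies that presentation. This proves (a).

(b) Let $\mathbf M=\mathbf M_i$, let $p\in Z$, and put $c=\langle i,p\rangle$. If the search in column $c$ succeeded, $\mathbf M$ would output $\perp$ on a representative sample. So the search fails. Consequently no member of $\mathcal L$ meets this column, and $\mathbf M$ refutes no presentation of any of its chains. By the definition of **EJRef**, $\mathbf M$ identifies all these presentations.

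For $v\in T_{f(p)}$, let $F(v)=\{\langle c,u\rangle\mid u\text{ is a prefix of }v\}$. Call $\sigma$ *correct for $v$* if $\mathrm{pos}(\sigma)=F(v)$ and $\mathbf M(\sigma)$ is a grammar for $F(v)$. We show by induction on $\beta$ that
$$\sigma\text{ is correct for }v\text{ and }\mathrm{rk}(v)\ge\beta\quad\Longrightarrow\quad\rho_{\mathbf M}(\sigma)\ge\beta.$$

Let $\gamma<\beta$. The node $v$ has infinitely many children of rank at least $\gamma$. Choose one, $v'$, with $\langle c,v'\rangle\notin\mathrm{neg}(\sigma)$, and extend $\sigma$ to a presentation of $F(v')$. Since $\mathbf M$ identifies this presentation, some prefix $\tau\succeq\sigma$ is correct for $v'$.

Then $\mathbf M(\tau)\ne\mathbf M(\sigma)$, so $\tau$ is a child of $\sigma$. By induction $\rho_{\mathbf M}(\tau)\ge\gamma$, and hence $\rho_{\mathbf M}(\sigma)>\gamma$. This completes the induction.

Let $\sigma_p$ be the sample of length one whose positive datum is $\langle c,\text{root}\rangle$. It is overdue and is computable from $p$. Some extension of it is correct for the root. Hence $\rho_{\mathbf M}(\sigma_p)\ge\|f(p)\|$. This includes the case $\|f(p)\|=\infty$, because the implication above holds for every ordinal $\beta$. ∎

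For an ordinal bound $d$, define its *attainable part* by
$$d^*(n)=\max\bigl(\{0\}\cup\{\|e\|+1\mid e\le n\text{ and }\|e\|<d(n)\}\bigr).$$
Thus $d^*$ rounds $d$ down to values that have short descriptions. The next theorem shows that this rounding and recursive changes of size account for all containments between levels.

**Theorem 15** *For ordinal bounds $d$ and $d'$, $\mathbf{Chg}(d)\subseteq\mathbf{Chg}(d')$ iff there is a recursive $h$ such that $d^*(n)\le d'(h(n))$ for all $n$.*

PROOF. Suppose $h$ exists, and let $\mathbf M$ and $s$ witness $\mathcal L\in\mathbf{Chg}(d)$. Put $n(\sigma)=\max(e_{\mathbf M}(\sigma),s(\sigma))$. For overdue $\sigma$ we have $\|e_{\mathbf M}(\sigma)\|<d(n(\sigma))$. Therefore
$$\rho_{\mathbf M}(\sigma)<d^*(n(\sigma))\le d'(h(n(\sigma))).$$
So the same machine, with size function $h(n(\sigma))$, witnesses $\mathcal L\in\mathbf{Chg}(d')$.

Conversely, assume the containment. Apply Lemma 14 with
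$$f(\langle e,n\rangle)=e,\qquad Z=\{\langle e,n\rangle\mid\|e\|<d(n)\}.$$
By part (a), the resulting class is in $\mathbf{Chg}(d)$, with the second component of $\pi(\sigma)$ as size. So it is in $\mathbf{Chg}(d')$, witnessed by some $\mathbf M$ and $s'$. By part (b), whenever $\|e\|<d(n)$ we have
$$\|e\|\le\rho_{\mathbf M}(\sigma_{\langle e,n\rangle})<d'(s'(\sigma_{\langle e,n\rangle})).$$
Take $h(n)=\max_{e\le n}s'(\sigma_{\langle e,n\rangle})$. ∎

The hierarchy therefore consists of a well-ordered sequence of levels, with further levels just below each limit ordinal.

**Corollary 16** *(a) If $\alpha<\beta\le\omega_1^{CK}$, then $\mathbf{Chg}(\alpha)\subset\mathbf{Chg}(\beta)$. Moreover, $\mathbf{Chg}(\omega_1^{CK})=\mathbf{EJRef}$.*

*(b) Every other level lies between $\bigcup_{\alpha<\lambda}\mathbf{Chg}(\alpha)$ and $\mathbf{Chg}(\lambda)$ for some limit ordinal $\lambda\le\omega_1^{CK}$.*

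*(c) Each of these intervals contains continuum many pairwise incomparable levels.*

PROOF. (a) Choose $e$ with $\|e\|=\alpha$. The constant bound $d=\beta$ has $d^*(e)>\alpha$, so Theorem 15 gives strictness. The equality is Lemma 13(b).

(b) Put $\lambda=\min(\sup_n d(n),\omega_1^{CK})$. Then $\mathbf{Chg}(d)\subseteq\mathbf{Chg}(\lambda)$. If $\alpha\le d(n)$ for some $n$, the constant size function $n$ gives $\mathbf{Chg}(\alpha)\subseteq\mathbf{Chg}(d)$. So if $d$ reaches $\lambda$, then $\mathbf{Chg}(d)=\mathbf{Chg}(\lambda)$. Otherwise $\lambda$ is a limit ordinal, and $d$ reaches every $\alpha<\lambda$.

(c) Choose $\|e_0\|<\|e_1\|<\cdots$ with supremum $\lambda$. List the total recursive functions as $h_0,h_1,\ldots$. Choose $n_0<n_1<\cdots$ with $n_k\ge e_k$ and $n_{k+1}>h_j(n_k)$ for all $j\le k$.

For infinite $S\subseteq N$, let $d_S(n)=\|e_k\|+1$ for the largest $k\in S$ with $n_k\le n$. Let $d_S(n)=0$ if there is no such $k$. As in (b), $\mathbf{Chg}(d_S)$ lies in the interval. If $k\in S-S'$ and $k\ge j$, then
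$$d_S^*(n_k)=\|e_k\|+1>d_{S'}(h_j(n_k)).$$
By Theorem 15, $\mathbf{Chg}(d_S)\not\subseteq\mathbf{Chg}(d_{S'})$ whenever $S-S'$ is infinite. Now take continuum many infinite sets with pairwise finite intersections. ∎

### 5.2 Indexed Families and a Characterization

For indexed families the hierarchy of Section 4 has only one level. The next theorem shows that the ordinal hierarchy keeps all its constant levels below $\omega_1^{CK}$.

**Theorem 17** *(a) Every indexed family in **EJRef** belongs to $\mathbf{Chg}(\alpha)$ for some $\alpha<\omega_1^{CK}$.*

*(b) For $0<\alpha<\omega_1^{CK}$, some indexed family of pairwise disjoint nonempty finite sets belongs to $\mathbf{Chg}(\alpha)$ but to no $\mathbf{Chg}(\beta)$ with $\beta<\alpha$.*

*(c) The set of programs defining indexed families in **EJRef** is $\Pi^1_1$-complete.*

PROOF. (a) Take $\mathbf M$ from Lemma 13(b). The set $\{e_{\mathbf M}(\sigma)\mid\sigma\text{ is overdue}\}$ is arithmetical. Apply Proposition 1(c).

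(b) Choose $e$ with $\|e\|=\alpha$. Enumerate the children of the root of $S_e$, allowing repetitions. Let $f(p)$ be an index of the subtree at the $p$-th child. Then $\sup_p(\|f(p)\|+1)=\alpha$. Apply Lemma 14 with $Z=N$.

(c) Membership says that some program is a machine and satisfies an arithmetical condition on every presentation. This statement is $\Pi^1_1$.

For hardness, apply Lemma 14 with $Z=N$ and $f$ constantly $e$. If $\|e\|<\infty$, the family is in **EJRef**. If $\|e\|=\infty$, every **EJRef** machine for it would have an overdue sample of rank $\infty$. By Lemma 13(b), the family is then not in **EJRef**. Proposition 1(b) completes the proof. ∎

The next proposition compares the two measures of delay.

**Proposition 18** *$\mathbf{JRef}\subseteq\mathbf{Chg}(\omega)$. If $\mathbf{Wait}(d)\ne\mathbf{JIRef}$ and $1\le k<\omega$, then $\mathbf{Wait}(d)$ and $\mathbf{Chg}(k)$ are incomparable.*

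PROOF. For the machine constructed in Proposition 3(b), the unrefuted extensions of any unrepresentative sample have bounded length. So all overdue samples have finite rank. This proves the containment.

Theorem 17(b) gives an indexed family in $\mathbf{Chg}(1)-\mathbf{JIRef}$. By Proposition 3 it is not in **JRef**, and hence not in $\mathbf{Wait}(d)$.

For the other direction, choose a nonrecursive r.e. set $A$ with $\deg(A)\in I(d)$. Let $\mathcal L$ consist of the finite subsets of $\{\langle i,x\rangle\mid x\in N\}$ for $i\notin A$. Then $U_{\mathcal L}$ is r.e. and wtt-equivalent to $A$, so $\mathcal L\in\mathbf{Wait}(d)$ by Theorem 7.

Suppose $\mathbf M$ witnesses $\mathcal L\in\mathbf{Chg}(k)$. Let $\sigma_i$ be the sample of length one with positive datum $\langle i,0\rangle$. If $i\in A$, no sequence of $k$ successive children starts at $\sigma_i$. If $i\notin A$, such a sequence exists, because $\mathbf M$ identifies every finite subset of the $i$-th column. So the complement of $A$ is r.e., a contradiction. ∎

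By Theorem 17(c), a characterization of **EJRef** must go beyond arithmetical conditions. For texts, one chain condition supplies what is needed. Let $\mathrm{Out}(\mathcal L)$ be the class of finite sets contained in no member of $\mathcal L$.

**Theorem 19** *For learning from texts, $\mathcal L\in\mathbf{EJRef}$ iff both of the following hold.*

*(a) $\mathcal L\cup\mathrm{Out}(\mathcal L)\in\mathbf{Ex}$.*

*(b) There is a decidable family $\mathcal C$ of finite sets, closed under subsets, that contains every finite subset of every member of $\mathcal L$ and has no infinite strictly ascending chain inside $\mathrm{Out}(\mathcal L)$.*

*For indexed families, (a) is equivalent to $\mathcal L\in\mathbf{Ex}$.*

PROOF. Let $\mathbf M$ be an **EJRef** machine for $\mathcal L$. Whenever $\mathbf M(\tau)=\perp$, output a canonical grammar for $\mathrm{pos}(\tau)$ instead. Every text for a member of $\mathrm{Out}(\mathcal L)$ is identified or refuted by $\mathbf M$, so the new machine identifies it. This proves (a).

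For (b), put
$$\mathcal C=\{D\text{ finite}\mid \mathbf M(\tau)\ne\perp\text{ whenever }\mathrm{pos}(\tau)\subseteq D\text{ and }|\tau|\le\mathrm{card}(D)\}.$$
This family is decidable and closed under subsets. It contains all finite subsets of members of $\mathcal L$.

Suppose $D_0\subset D_1\subset\cdots$ lies in $\mathcal C\cap\mathrm{Out}(\mathcal L)$, and let $Y$ be the union. Then $\mathbf M$ refutes no text for a subset of $Y$. So it must identify every set between $D_0$ and $Y$. There are uncountably many such sets, a contradiction.

Conversely, assume (a) and (b). Output $\perp$ when $\mathrm{pos}(\tau)\notin\mathcal C$. Otherwise follow a learner for $\mathcal L\cup\mathrm{Out}(\mathcal L)$. This machine identifies $\mathcal L$. By (b), an unrefuted text with an unrepresentative prefix presents a finite set. That set belongs to $\mathrm{Out}(\mathcal L)$, so the text is identified.

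Finally, let $\mathcal L=\{L_0,L_1,\ldots\}$ be an indexed family in **Ex**, with a learner that never outputs $\perp$. On input $\tau$, follow this learner if $\mathrm{pos}(\tau)\subseteq L_j$ for some $j\le|\tau|$. Otherwise output a canonical grammar for $\mathrm{pos}(\tau)$. This identifies $\mathcal L\cup\mathrm{Out}(\mathcal L)$. ∎

## 6 Conclusions

We determined the hierarchy of refutation delays for two measures, for texts and for informants. If a machine must refute, the number of excess data points it needs is governed by the wtt-degree of the set of unrepresentative samples. The possible bounds then correspond exactly to the ideals of r.e. wtt-degrees. If the machine may identify instead of refuting, its excess mind changes form a transfinite hierarchy, and indexed families of finite sets already require every recursive ordinal.

Both classifications allow an arbitrary recursive size function. Lemma 8 shows that the separations for excess data points persist when size means length. We have not determined all containments for that fixed measure. Theorem 19 concerns texts only, and we have not treated the question in [Jai98] about combining refutation with approximate identification.
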